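\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{cal}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\title{Priority Lotteries: The Approximability of Block Building\\ under Conflicting Sequencing Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When smart contracts may constrain the order of every transaction that touches them, contracts can disagree, and some transactions must be left out of the block. This paper determines how well an efficient block builder can cope in the worst case. We consider any system with finitely many reusable contract templates and transaction shapes, in which each contract's rule can be satisfied on its own and survives the deletion of transactions. Let $\rho$ be the largest fraction of fees that can be included from every mempool. We show that a lottery over static priorities, drawn without looking at the mempool, admits each transaction with probability at least $\rho-\eps$. If $\rho<1$, then collecting a $\rho+\eps$ fraction of the fees is Unique-Games-hard, even when some valid block collects a $1-\eps$ fraction. If $\rho=1$, a single static priority order admits everything. When contracts have $L$ priority levels and transactions touch at most $k$ contracts, we show that $\rho=(1-O(k^{-1/3}))/W$, where $W$ is the size of the largest layer of the grid $\{0,\dots,L-1\}^k$. For $k=2$ or $L=2$, $\rho$ is exactly $1/W$.
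\end{abstract}

\section{Introduction}
\subsection{Sequencing Rights that Conflict}

Many blockchain applications care about the order of their transactions. An order book wants cancellations to precede fills, and a market maker wants its oracle update to precede swaps. Composability makes such rights difficult to grant. Suppose that one transaction cancels on book $x$ and fills on book $x'$, while another fills on $x$ and cancels on $x'$. If both books insist on cancellations first, no block contains both transactions.

Durvasula \cite{Dur26} avoids this by limiting the rights on offer. In the Monotone Priority System, a contract can put a \emph{root} call to one of its functions ahead of everything that references another. A cancellation made in the course of a larger transaction carries no such guarantee. In return, the system satisfies an axiom called Existence: any collection of transactions can be arranged into a valid block. That paper argues on axiomatic grounds that the system cannot be made more expressive while block building stays tractable, and it doubts that a system without Existence could be tractable. It does not prove a complexity-theoretic statement of this kind. Bahrani and Neuder \cite{BN26} illustrate by examples the costs of general application-controlled execution for block building and composability. Canidio \cite{Can26} keeps every transaction and overrides some of the applications' preferences.

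We study the remaining option: honor every constraint, and leave transactions out when necessary. There are two costs to measure. One is combinatorial, since even an all-powerful builder must sometimes give up fees. The other is computational, since an efficient builder may miss the best block. Our main result is that, for a broad class of systems and given the hardness of Unique Games, \emph{these two costs are the same number}, and that sorting by randomly drawn priorities comes arbitrarily close to it.

\subsection{Priority Lotteries: Block Building by Sorting}

Picture the block as a timeline. A \emph{calendar} for a contract cuts the timeline into phases, and says which kinds of call are open in each phase. An order book needs one cutoff, with cancellations before it and fills after it. A Priority Lottery draws all of the calendars at random before the mempool is seen.

\begin{mdframed}
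\begin{center}\textbf{The Priority Lottery: Valid Blocks}\end{center}
\begin{enumerate}
\item Draw a calendar for each contract, independently of the mempool.
\item A transaction is \texttt{ELIGIBLE} if at some time it is open at every contract that it touches. Its priority is the moment at which this first becomes true.
\item Take any set of \texttt{ELIGIBLE} transactions and sort it from earliest to latest, breaking ties freely.
\end{enumerate}
\end{mdframed}

When each contract simply ranks its calls, a transaction inherits the lowest priority among its calls, in keeping with the monotonicity rule of \cite{Dur26}. The difference is that a transaction sits out the block if this priority is too late for one of its other calls.

Define the \emph{inclusion ratio} $\rho$ of a system as the largest number such that every mempool has a valid block holding a $\rho$ fraction of its fees. Existence is the statement $\rho=1$. We prove that for every $\eps>0$, some Priority Lottery makes \emph{each} transaction eligible with probability at least $\rho-\eps$, however many contracts are deployed.

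\subsubsection{Expressivity}

Our results apply to systems that we call \emph{catalogs}. A catalog lists finitely many contract templates, each of which can be deployed any number of times, and finitely many shapes that a transaction can take. Shapes may depend on the deployment order. The contracts that a transaction touches, the way it touches them, and its fee do not depend on its position in the block.

A template may impose any rule that can be satisfied on its own and stays satisfied when transactions are deleted. This includes the strict partial orders used in \cite{Dur26}. It also includes rules that no partial order expresses, such as ``all buys precede all sells, or the reverse'' and ``at most five fills precede the last cancellation.''

\subsubsection{Simplicity}

Eligibility does not depend on the other transactions, so nobody can make a transaction ineligible by submitting a conflicting one. With a fresh draw in each block, a transaction becomes eligible after at most $1/(\rho-\eps)$ blocks in expectation. Size limits cause no new difficulty. The eligible part of any set of transactions keeps a $\rho-\eps$ fraction of its fees in expectation, so the builder only has to solve its usual packing problem on the eligible transactions.

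\subsection{Alternate Designs}

The lottery ignores the mempool, so one would expect a builder who studies the mempool to do much better when conflicts are rare. In the worst case, it cannot. We prove that whenever $\rho<1$, it is Unique-Games-hard to collect a $\rho+\eps$ fraction of the fees, even if a valid block with a $1-\eps$ fraction exists. A proof of the Unique Games Conjecture has recently been announced \cite{Ope26}, and with it this is ordinary NP-hardness. Thus, for catalogs, Existence is exactly the boundary of tractability, and $\rho$ is the approximation threshold beyond that boundary.

We compute the threshold for several systems in which a transaction touches at most $k$ contracts. ``Full rights'' means that a contract's ranking binds every transaction that touches it. The number $W(k,L)$ is the largest coefficient of $(1+z+\dots+z^{L-1})^k$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
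\begin{tabular}{ll}
\hline
System & Threshold $\rho$\\
\hline
Rights of \cite{Dur26}, references respect the deployment order & $1$\\
The same rights, references in either direction & $1/k$\\
Full rights, two levels & $1/\binom{k}{\lfloor k/2\rfloor}$\\
Full rights, $L$ levels, $k=2$ & $1/L$\\
Full rights, $L$ levels & $(1-O(k^{-1/3}))/W(k,L)$\\
\hline
\end{tabular}
\end{center}

The closest technical precedent is the theorem of Guruswami, H{\aa}stad, Manokaran, Raghavendra, and Charikar \cite{GHM11} that beating a uniformly random order is Unique-Games-hard for every ordering constraint satisfaction problem. Chatziafratis and Makarychev \cite{CM23} extended it to trees, where the best random solution is biased. Hardness for the two-level row above already follows from \cite{GHM11}, by treating each cutoff as a variable. In general, a contract owns several cutoffs under hard constraints, it may have a choice of schedules, and the builder can exploit the deployment order. A uniformly random interleaving is then far from optimal: for $k=2$ it admits some transactions with probability $1/\binom{2L-2}{L-1}$, rather than $1/L$.

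Our reduction follows the plan of \cite{GHM11}, including its bucketing step, its cyclic shifts, and the many-scale idea that it takes from \cite{CMM07}. The new ingredient is a construction that turns an \emph{arbitrary} conflicting mempool into a hard one with the same value. The matching algorithm rests on a structure theorem for lotteries that respect a deployment order. It is related to the classification by Jacka and Warren \cite{JW07} of random orderings of $\Z$ that are invariant under increasing relabelings.

Section \ref{sec:model} sets up the model and reduces general rules to calendars. Section \ref{sec:lottery} constructs the lottery (Theorem \ref{thm:lottery}). Section \ref{sec:hard} proves the matching hardness result (Theorem \ref{thm:hard}). Section \ref{sec:values} computes the table above (Theorems \ref{thm:callback} and \ref{thm:full}), and Section \ref{sec:dis} discusses the assumptions.

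\section{Model}\label{sec:model}
\subsection{Contracts, Roles, and Rules}

A \emph{template} is a finite set $\Sigma$ of \emph{roles} together with a \emph{rule} $\Lambda\subseteq\Sigma^*$. A role records what a contract sees of a transaction, and the rule lists the sequences of roles that the contract accepts. A transaction that makes several calls to one contract has a single role there, such as its lowest-ranked call. We require two properties of every rule.

\begin{axiom}[Deletion]
Every subsequence of a word in $\Lambda$ is in $\Lambda$.
\end{axiom}

\begin{axiom}[Local Existence]
Every finite multiset of roles can be arranged into a word in $\Lambda$.
\end{axiom}

A rule is \emph{pairwise} if, for some strict partial order $\succ$ on $\Sigma$, it says that $r$ precedes $r'$ whenever $r\succ r'$. Pairwise rules satisfy both axioms.

\subsection{Catalogs and the Inclusion Ratio}

A \emph{shape} is a nonempty sequence $((a_1,r_1),\dots,(a_j,r_j))$, where $a_i$ is a template and $r_i$ is one of its roles. A \emph{catalog} $\Gamma$ is a finite set of templates and a finite nonempty set of shapes over them. We write $k$ for the greatest length of a shape.

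A \emph{$\Gamma$-mempool} $I$ has a finite set $\X$ of contracts, listed in deployment order, each with a template from $\Gamma$. It also has a finite set of transactions. A transaction of shape $((a_1,r_1),\dots,(a_j,r_j))$ \emph{touches} contracts $x_1<\dots<x_j$ with templates $a_1,\dots,a_j$, and has role $r_i$ at $x_i$. Each transaction $t$ has a rational fee $w(t)\ge0$, and the fees are normalized to sum to one. A system that ignores the deployment order simply includes every reordering of each shape.

A \emph{block} is a sequence of distinct transactions from $I$. It is \emph{valid} if, for each contract, the roles of the transactions touching that contract spell a word in its rule. Let $\opt(I)$ be the largest total fee of a valid block.

\begin{definition}
The \emph{inclusion ratio} of $\Gamma$ is $\rho(\Gamma):=\inf_I\opt(I)$, over all $\Gamma$-mempools. The catalog satisfies \emph{Existence} if every $\Gamma$-mempool has a valid block containing all of its transactions.
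\end{definition}

By considering equal fees, we see that Existence holds if and only if $\rho(\Gamma)=1$. In all statements about running time, $\Gamma$ and $\eps$ are fixed and the mempool is the input.

\subsection{Calendars}

A \emph{schedule} of length $m$ for a rule $\Lambda$ is a sequence $(A_0,\dots,A_{m-1})$ of sets of roles, possibly empty, such that $A_0^*\cdots A_{m-1}^*\subseteq\Lambda$.

\begin{lemma}\label{lem:schedule}
For every catalog there is an $m\ge2$ such that each of its rules $\Lambda$ has the following properties.
\begin{enumerate}
\item After deleting at most $m$ letters, any word of $\Lambda$ lies in $A_0^*\cdots A_{m-1}^*$ for some schedule.
\item Some schedule of length $m$ contains every role.
\end{enumerate}
\end{lemma}

\begin{proof}
A language over a finite alphabet that is closed under subsequences is a finite union of products of factors, each of the form $A^*$ or ``at most one letter $r$.'' This is a standard consequence of Higman's lemma; see \cite{ACBJ04}. Let $m\ge2$ bound the number of factors in all of these products. Replacing the factors of the second kind by $\emptyset^*$, and padding with $\emptyset^*$, turns each product into a schedule. This proves the first claim. For the second, apply the first to a word of $\Lambda$ with $m+1$ copies of every role.
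\end{proof}

Fix this $m$. A \emph{calendar} for a contract $x$ is a schedule together with real \emph{cutoffs} $\tau^x_1<\dots<\tau^x_{m-1}$. Put $\tau_0^x=-\infty$ and $\tau_m^x=\infty$. The interval $(\tau^x_d,\tau^x_{d+1})$ is \emph{phase} $d$, during which the roles in $A_d$ are \emph{open}. A \emph{profile} gives a calendar to each contract. A transaction is \emph{eligible} if all of its roles are open at a common time. Equivalently, at each contract $x$ that it touches there is a phase $d_x$ containing its role, such that
\begin{equation}\label{eq:elig}
\tau^x_{d_x}<\tau^{x'}_{d_{x'}+1}\qquad\text{for all distinct contracts $x,x'$ that it touches.}
\end{equation}
Eligible transactions stay eligible under small perturbations, so we may always make all cutoffs distinct. Eligibility then depends only on the \emph{order type} of the profile, meaning its schedules and the relative order of its cutoffs. Let $\val(I)$ be the largest total fee that one profile makes eligible.

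\begin{lemma}\label{lem:cal}
Any set of transactions that are eligible under one profile can be sorted into a valid block, so $\val(I)\le\opt(I)$. If $I'$ is obtained by splitting each transaction of $I$ into $\lceil m|\X|/\eps\rceil$ copies that share its fee equally, then $\opt(I')\le\val(I)+\eps$. Consequently, $\rho(\Gamma)=\inf_I\val(I)$.
\end{lemma}

\begin{proof}
Give each eligible transaction a time at which its roles are open, and sort by time. Each contract then sees a word of $A_0^*\cdots A_{m-1}^*$.

Conversely, take a valid block of $I'$ and place its $i$th transaction at time $i$. By Lemma \ref{lem:schedule}, each contract has a calendar under which all but $m$ of its transactions in the block are open at their times. So at most $m|\X|$ transactions of the block are ineligible, and their fees total at most $\eps$. Finally, $\val(I')=\val(I)$.
\end{proof}

\section{An Optimal Lottery}\label{sec:lottery}

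For a fixed set of contracts, the minimax theorem gives a good distribution over profiles. However, it does not say how to sample from that distribution efficiently. We show that a table of constant size works for any number of contracts.

Fix a number $M$ of \emph{types}. A \emph{group} consists of one calendar for each pair of a type in $[M]$ and a template. A \emph{pattern} is an order type on an infinite sequence of groups in which all pairs $i<j$ of groups have the same order type. A pattern is therefore a finite table. Two cutoffs are compared by comparing their group numbers and consulting the table.

\begin{definition}[Priority Lottery]
A Priority Lottery is a distribution over patterns with $M$ types. To run it, draw a pattern, and give each contract an independent uniform type. The $i$th deployed contract uses the calendar in group $i$ for its type and template.
\end{definition}

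The priority of an eligible transaction is a cutoff of one of its contracts, or $-\infty$. It has an $O(\log|\X|)$-bit label that is unaffected by later deployments.

\begin{theorem}[Lottery]\label{thm:lottery}
Let $\Gamma$ be a catalog, let $\rho=\rho(\Gamma)$, and let $\eps>0$.
\begin{enumerate}
\item Some Priority Lottery makes every transaction of every $\Gamma$-mempool eligible with probability at least $\rho-\eps$.
\item A deterministic polynomial-time algorithm finds a valid block with fees at least $\rho-\eps$.
\item If $\Gamma$ satisfies Existence, then a single pattern with one type makes every transaction eligible.
\end{enumerate}
\end{theorem}

Besides Ramsey's theorem, we use three classical results.
\begin{itemize}
\item Every continuous action of $\operatorname{Aut}(\Q,<)$, with the topology of pointwise convergence, on a nonempty compact Hausdorff space has a fixed point \cite{Pes98}.
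\item An infinite random sequence over a finite alphabet, whose law is unchanged by passing to subsequences, is a mixture of i.i.d.\ sequences \cite{RN57}.
\item With probability at least $1-\gamma$, two i.i.d.\ samples of size $M$ from one distribution have frequencies within $\gamma$ on every set in a given class, provided $M$ is large in terms of $\gamma$ and the VC dimension of the class \cite{VC71}.
\end{itemize}

\begin{proof}
Let each \emph{index} $q\in\Q$ carry one contract of every template, and let $p$ be the total number of cutoffs at one index. Consider the transactions of all shapes on all strictly increasing tuples of indices.

\begin{lemma}\label{lem:inv}
There is a distribution $\mu$ over order types on these contracts that is invariant under $\operatorname{Aut}(\Q,<)$ and makes each of these transactions eligible with probability at least $\rho$.
\end{lemma}

\begin{proof}
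Restrict to finitely many indices. There are finitely many transactions and order types, and by Lemma \ref{lem:cal}, for every choice of fees some order type makes fees of at least $\rho$ eligible. By the minimax theorem, some distribution makes each transaction eligible with probability at least $\rho$. Extend it arbitrarily to the other indices.

The order types on all indices form a compact space in the product topology, and each eligibility event is clopen. So the distributions meeting all of the requirements form a nonempty compact set in the weak topology. The group $\operatorname{Aut}(\Q,<)$ acts continuously on this set, and we let $\mu$ be a fixed point.
\end{proof}

Draw an order type from $\mu$. For a finite set $O\subset\Q$, the \emph{position} of an index $q\notin O$ over $O$ consists of the schedules at $q$ and, for each of its $p$ cutoffs, the number of cutoffs at $O$ that lie below it. A \emph{box} is a set of positions given by fixing the schedules and restricting each of these $p$ numbers to an interval.

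\begin{lemma}\label{lem:box}
For every $\gamma>0$ there is a power of two $M$ with the following property. Let $O$ be finite, and let $F,G$ be disjoint sets of $M$ indices in one open interval that avoids $O$. With probability at least $1-\gamma$, for every box over $O$, the fractions of $F$ and of $G$ in that box differ by at most $\gamma$.
\end{lemma}

\begin{proof}
Extend $F\cup G$ to an infinite increasing sequence in the interval. By invariance of $\mu$, the law of its positions over $O$ is unchanged by passing to subsequences. It is therefore a mixture of i.i.d.\ sequences. Boxes have VC dimension at most $2(p+1)$, regardless of $O$. Apply \cite{VC71} to each component of the mixture.
\end{proof}

Choose consecutive sets of $M$ indices
\[F_1<\dots<F_k<G_1<\dots<G_n,\]
where $n$ is large in terms of $M$. We regard each $G_i$ as a group, with its indices in increasing order as the types. Call $G_i$ \emph{typical} if, for every $s\in[k]$, the conclusion of Lemma \ref{lem:box} holds for $F_s$ and $G_i$ over
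\[O_{s,i}:=F_1\cup\dots\cup F_{s-1}\cup G_{i+1}\cup\dots\cup G_n.\]
Each group fails to be typical with probability at most $k\gamma$. So with probability at least $1-2k\gamma$, at least half of the groups are typical.

In that event, color each pair of typical groups by its order type. By Ramsey's theorem, there are $\max(k,3)$ typical groups whose pairs all have the same color. These groups also have the same internal order type. Using this color for all pairs of an infinite sequence of groups defines a pattern, because a failure of transitivity would involve at most three groups. In the remaining event, use any fixed pattern, such as one that orders cutoffs first by group number. This defines a Priority Lottery.

Fix a shape of length $j$. For sets of indices $H_1<\dots<H_j$, let $Y(H_1,\dots,H_j)$ be the fraction of tuples in $H_1\times\dots\times H_j$ on which this shape is eligible. Let $G_{i_1},\dots,G_{i_j}$ be the first $j$ groups selected by Ramsey's theorem. Given the resulting pattern, every transaction of this shape is eligible with probability exactly $Y(G_{i_1},\dots,G_{i_j})$ over the choice of types.

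Now replace $G_{i_s}$ by $F_s$, for $s=1,\dots,j$ in turn. At step $s$, all of the other arguments of $Y$ lie in $O_{s,i_s}$. Fix one index from each of them. By \eqref{eq:elig}, the positions of the remaining index that make the shape eligible form a disjoint union of at most $C$ boxes. Here $C$ is $(kp+1)^p$ times the number of choices of schedules at an index, and so depends only on $\Gamma$. Since $G_{i_s}$ is typical, the step changes $Y$ by at most $C\gamma$.

By Lemma \ref{lem:inv}, $\E\,Y(F_1,\dots,F_j)\ge\rho$. Hence each transaction is eligible with probability at least $\rho-kC\gamma-2k\gamma$. Taking $\gamma$ small proves the first claim.

For the second claim, the types need only be $k$-wise independent. Polynomials of degree less than $k$ over a field of characteristic two give a sample space of size $O(|\X|^k)$. We try every pattern and every point of this space, and sort the best set of eligible transactions.

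For the third claim, $\rho=1$. There are countably many transactions on $\Q$, so Lemma \ref{lem:inv} gives an order type that makes all of them eligible. Apply Ramsey's theorem as above, with single indices as the groups.
\end{proof}

\section{Hardness}\label{sec:hard}

A \emph{unique game} is a bipartite graph with sides $U,V$, a label set $[R]$, and a bijection $\pi_{uv}:[R]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(v))=\ell(u)$. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies. Parallel edges cause no difficulty below, where a random neighbor always comes with the edge used to reach it.

\begin{assumption}[Unique Games]\label{ass:ug}
For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.
\end{assumption}

This is Khot's conjecture \cite{Kho02}, and it is the main theorem of the preprint \cite{Ope26}. We keep it as a named assumption so that its use is visible.

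\begin{theorem}[Hardness]\label{thm:hard}
Let $\Gamma$ be a catalog that violates Existence, and let $0<\eps<(1-\rho(\Gamma))/2$. Under Assumption \ref{ass:ug}, it is NP-hard to distinguish $\Gamma$-mempools with $\opt\ge1-\eps$ from those with $\opt\le\rho(\Gamma)+\eps$.
\end{theorem}

Together, Theorems \ref{thm:lottery} and \ref{thm:hard} classify all catalogs.

\begin{corollary}[Dichotomy]\label{cor:dich}
If a catalog $\Gamma$ satisfies Existence, sorting by static priorities includes every transaction. Otherwise, fee maximization has a polynomial-time approximation with every ratio below $\rho(\Gamma)$ and, under Assumption \ref{ass:ug} and $\mathrm{P}\neq\mathrm{NP}$, with no ratio above $\rho(\Gamma)$.
\end{corollary}

The proof starts from one bad mempool and replaces each of its contracts by many clones. The clones have nested calendars that resolve almost all conflicts. However, a builder who cannot solve a unique game can only place these calendars coarsely, and coarse calendars do no better than in the original mempool.

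\subsection{Nested Calendars}

Fix integers $n,B\ge1$ and put $D=nB$. A \emph{node} is a string of length less than $D$ over $\{0,\dots,m-1\}$. Draw a uniform string $y$ of length $D$. Independently for each $x\in[n]$, draw a depth $j_x$ uniformly from $\{(x-1)B+1,\dots,xB\}$. Let $N_x=y_{<j_x}$ be the prefix of $y$ before that depth, and let $Z_x=y_{j_x}$ be the next digit.

The first lemma says that a bounded amount of information about each node reveals almost nothing about $Z=(Z_1,\dots,Z_n)$.

\begin{lemma}\label{lem:hide}
Let $\phi_1,\dots,\phi_n$ color the nodes with at most $\chi$ colors each, and put $C=(\phi_x(N_x))_{x\in[n]}$. For every $d\in\{0,\dots,m-1\}^n$, conditioning on $Z=d$ changes the law of $C$ by at most $\sqrt{m^nn^2\ln\chi/(2B)}$ in total variation.
\end{lemma}

\begin{proof}
Write $\mathcal I$ for mutual information and $j=(j_1,\dots,j_n)$. The vector $Z$ is uniform and independent of $j$. Given $j$, the prefix $y_{<j_x}$ determines $Z_{<x}$ and $C_{\le x}$, and is independent of $Z_x$. By the chain rule,
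\[\mathcal I(Z;C)\le\sum_x\mathcal I(Z_x;C\mid Z_{<x},j)\le\sum_x\mathcal I(y_{j_x};C_{>x}\mid y_{<j_x},j).\]
Fix all depths except $j_x$. Then $C_{>x}$ is a function of $y$ that does not involve $j_x$. By the chain rule again, the sum of the $x$th term over the $B$ values of $j_x$ is at most the entropy of $C_{>x}$, which is at most $n\ln\chi$. Hence $\mathcal I(Z;C)\le n^2\ln\chi/B$.

This quantity is the average, over the $m^n$ values of $d$, of the relative entropy of the conditional law of $C$ from its unconditional law. Pinsker's inequality finishes the proof.
\end{proof}

Next, we turn nodes into cutoffs in a way that hides the identity of any single node. Let $\Omega=\Z_q\times\Z_H$. An element $\omega=(b,h)$, represented with $0\le b<q$ and $0\le h<H$, has cutoffs $\tau_d(\omega)=b+dm^h$ for $1\le d<m$. For a node $N=y_{<j}$, define
\[\omega\cdot N:=\Big(b+m^h\sum_{i<j}y_im^{D-i}\bmod q,\quad h+D-j\bmod H\Big).\]
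Call $\omega$ \emph{safe} if $h<H-D$ and $b<q-m^H$. The fraction of unsafe elements is at most $D/H+m^H/q$.

\begin{lemma}\label{lem:nest}
For each node $N$, the map $\omega\mapsto\omega\cdot N$ is a bijection of $\Omega$. For each safe $\omega$ and each string $y$, some time lies in phase $y_j$ of the cutoffs $\tau(\omega\cdot y_{<j})$ for all $j\in[D]$ at once.
\end{lemma}

\begin{proof}
From $\omega\cdot N$ we can recover first $h$ and then $b$. If $\omega$ is safe, no modular reduction takes place, and the $d$th cutoff of $\omega\cdot y_{<j}$ is $b+m^h(\sum_{i<j}y_im^{D-i}+dm^{D-j})$. The time $b+m^h(\sum_{i\le D}y_im^{D-i}+\frac12)$ therefore has the required property.
\end{proof}

\subsection{The Reduction}

We use the standard analysis of functions on $\Omega^R$ with the uniform measure \cite{OD14}. The operator $T_\sigma$ averages a function after resampling each coordinate independently with probability $1-\sigma$. The low-degree influence $\Inf_i^{\le\Delta}(f)$ is the squared norm of the projection of $f$ onto the components of degree at most $\Delta$ that involve coordinate $i$. Thus $\|f\|_{(i)}:=\Inf_i^{\le\Delta}(f)^{1/2}$ is a seminorm bounded by $\|f\|_2$, and $\sum_i\|f\|_{(i)}^2\le\Delta\|f\|_2^2$. The following is Theorem 4.4 of Mossel, O'Donnell, and Oleszkiewicz \cite{MOO10} in its low-degree form, with the Gaussian stability bounded by hypercontractivity.

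\begin{fact}\label{fact:moo}
For every finite $\Omega$, $\sigma\in(0,1)$, and $\zeta>0$, there are $\alpha\in(0,1)$ and $\Delta$ such that the following holds for all $R$. If $f:\Omega^R\to[0,1]$ has $\Inf_i^{\le\Delta}(f)\le\alpha$ for every $i$, then $\langle f,T_\sigma f\rangle\le(\E f)^{2/(1+\sigma)}+\zeta$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Write $\rho=\rho(\Gamma)$. It suffices to obtain the gap $1-3\eps$ versus $\rho+5\eps$ for every small rational $\eps$. By Lemma \ref{lem:cal}, fix a mempool $I$ with $\val(I)\le\rho+\eps$, on contracts $1,\dots,n$. For each contract, fix a schedule containing every role. For a transaction $t$ of $I$, let $d_x(t)$ be a phase of that schedule containing the role of $t$ at $x$. If $t$ does not touch $x$, put $d_x(t)=0$.

We choose constants in the following order.
\begin{itemize}
\item Put $\delta=\eps/n$, $\sigma=(1-\delta)^2$, and $\kappa=(1-\sigma)/(1+\sigma)$.
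\item Choose $\theta>0$ with $(nm)^2\theta^\kappa\le\eps$. Put $K=\lceil2nm/\theta\rceil+1$ and $\zeta=\eps/((nm)^2K)$.
\item Let $\chi$ be $K^m$ times the largest number of length-$m$ schedules of a template. Choose $B$ so that the bound in Lemma \ref{lem:hide} is at most $\eps$.
\item Choose $H$ and then $q$ so that $|\Omega|\ge1/\theta$ and at most an $\eps$ fraction of $\Omega$ is unsafe.
\item Take $\alpha,\Delta$ from Fact \ref{fact:moo}, and put $J=nm(64/\alpha+1)\cdot64\Delta/\alpha$.
\item Choose $\eta<\min\{\eps/n,\ \eps\sqrt\alpha/(2J)\}$, and take $R$ from Assumption \ref{ass:ug}.
\end{itemize}

Given a unique game, we build a mempool $\hat I$. Its contracts are the \emph{clones} $(x,v,z)$, for $x\in[n]$, $v\in V$, and $z\in\Omega^R$. A clone has the template of $x$, and all clones of $x$ are deployed before those of $x+1$. The fee of a transaction is its probability under the following experiment.
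\begin{enumerate}
\item Draw a transaction $t$ of $I$ with probability $w(t)$.
\item Draw $y$ and the nodes $N_1,\dots,N_n$, conditioned on $Z=d(t)$.
\item Draw $u\in U$ as the endpoint of a random edge, and independent random neighbors $v_1,\dots,v_n$ of $u$.
\item Draw $g\in\Omega^R$ uniformly. Obtain $z_x$ from the vector $g\cdot N_x=(g(i)\cdot N_x)_{i\in[R]}$ by resampling each coordinate with probability $\delta$, independently over coordinates and over $x$.
\item Let $\hat x=(x,v_x,z_x\circ\pi_{uv_x})$. Output the copy of $t$ in which each contract $x$ is replaced by $\hat x$.
\end{enumerate}
The copy has the same shape as $t$, so $\hat I$ is a $\Gamma$-mempool. It can be built in polynomial time, since $n$, $\Omega$, and $R$ are constants.

\begin{lemma}\label{lem:complete}
If the game has value at least $1-\eta$, then $\val(\hat I)\ge1-3\eps$.
\end{lemma}

\begin{proof}
Let $\ell$ be an optimal labeling. Give $(x,v,z)$ the fixed schedule of $x$ and the cutoffs $\tau(z(\ell(v)))$. Except with probability $n\eta+n\delta+\eps\le3\eps$, all $n$ edges are satisfied, coordinate $\ell(u)$ is never resampled, and $\omega=g(\ell(u))$ is safe. Then $\hat x$ has the cutoffs $\tau(\omega\cdot N_x)$. By Lemma \ref{lem:nest}, one time lies in phase $Z_x=d_x(t)$ of every $\hat x$. So the output is eligible.
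\end{proof}

Now suppose that the game has value at most $\eta$, and fix any profile on $\hat I$ with distinct cutoffs. For $u\in U$, $x\in[n]$, and $1\le d<m$, consider the law of the $d$th cutoff of $(x,v,z\circ\pi_{uv})$, where $v$ is a random neighbor of $u$ and $z$ is uniform. Let $\nu_u$ be the sum of these laws over $x$ and $d$. Its total mass is less than $nm$, and its atoms have mass at most $|\Omega|^{-R}\le\theta$.

Greedily cut the real line into intervals of $\nu_u$-mass at most $\theta$, which we call the \emph{buckets} of $u$. Any two consecutive buckets have total mass above $\theta$, so there are at most $K$ buckets. For each bucket $\beta$, define
\[f^u_{x,d,\beta}(z):=\Pr_v\big[\text{the $d$th cutoff of }(x,v,z\circ\pi_{uv})\text{ lies in }\beta\big].\]
Each of these functions has mean at most $\theta$, and their sum over $\beta$ is one. Call $u$ \emph{influential} if one of them has $\Inf_i^{\le\Delta}>\alpha$ for some $i$.

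\begin{lemma}\label{lem:decode}
The vertex $u$ is influential with probability at most $\eps$.
\end{lemma}

\begin{proof}
The buckets depend on $u$, so we first make a short list of labels for $v$ that does not. For fixed $v,x,d$, the sets
\[\{z:\text{the $d$th cutoff of $(x,v,z)$ is at most }s\},\qquad s\in\mathbb R,\]
form a chain. We can choose at most $64/\alpha+1$ representatives such that every member of the chain differs from a representative in measure at most $\alpha/64$. List every coordinate $i$ such that, for some $x$ and $d$, the indicator of a representative has $\|\cdot\|_{(i)}\ge\sqrt\alpha/8$. The list of $v$ has at most $J$ entries.

Let $u$ be influential, with $\|f^u_{x,d,\beta}\|_{(i)}>\sqrt\alpha$. Let $\psi_v(z)$ indicate that the $d$th cutoff of $(x,v,z)$ lies in $\beta$, and put $i_v=\pi_{uv}^{-1}(i)$. By the triangle inequality, $\E_v\|\psi_v\|_{(i_v)}>\sqrt\alpha$. These seminorms are at most one, so $\|\psi_v\|_{(i_v)}\ge\sqrt\alpha/2$ with probability at least $\sqrt\alpha/2$.

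For such a $v$, write $\psi_v$ as the difference of the indicators of two members of the chain. One of them has seminorm at least $\sqrt\alpha/4$, and so its representative has seminorm at least $\sqrt\alpha/8$. Hence $i_v$ is on the list of $v$.

Label each influential $u$ by its coordinate $i$, and each $v$ by a random entry of its list, filling in the other labels arbitrarily. The expected fraction of satisfied edges is at least $\Pr[u\text{ influential}]\cdot\sqrt\alpha/(2J)$. It is also at most $\eta$, which proves the claim.
\end{proof}

Say that a \emph{tie} occurs in the experiment if, for some $x\ne x'$, a cutoff of $\hat x$ and a cutoff of $\hat x'$ lie in the same bucket of $u$.

\begin{lemma}\label{lem:tie}
Given any $u$ that is not influential, a tie has probability at most $\eps$.
\end{lemma}

\begin{proof}
Fix $x\ne x'$ and cutoff numbers $d,d'$. Write $f_\beta=f^u_{x,d,\beta}$ and $f'_\beta=f^u_{x',d',\beta}$. Given $u$, the nodes, and $g$, the clones $\hat x$ and $\hat x'$ are independent. So, given $u$ and the nodes, the two cutoffs share a bucket with probability
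\[\E_g\sum_\beta(T_{1-\delta}f_\beta)(g\cdot N_x)\,(T_{1-\delta}f'_\beta)(g\cdot N_{x'})\le\frac12\sum_\beta\big(\|T_{1-\delta}f_\beta\|_2^2+\|T_{1-\delta}f'_\beta\|_2^2\big).\]
Here we used that $g\cdot N$ is uniform for every node $N$, by Lemma \ref{lem:nest}. Since $\|T_{1-\delta}f\|_2^2=\langle f,T_\sigma f\rangle$, Fact \ref{fact:moo} gives
\[\sum_\beta\|T_{1-\delta}f_\beta\|_2^2\le\sum_\beta(\E f_\beta)^{1+\kappa}+K\zeta\le\theta^\kappa+K\zeta\le\frac{2\eps}{(nm)^2},\]
and likewise for $f'_\beta$. There are at most $(nm)^2/2$ pairs of cutoffs, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:coarse}
The probability that the output is eligible and no tie occurs is at most $\val(I)+\eps$.
\end{lemma}

\begin{proof}
Number the buckets of $u$ from left to right. Let the \emph{color} of $\hat x$ be its schedule together with the bucket numbers $\beta_1\le\dots\le\beta_{m-1}$ of its cutoffs. There are at most $\chi$ colors. The vector $C$ of all $n$ colors defines a profile $P(C)$ on the \emph{original} mempool $I$, in which $x$ has the schedule of $\hat x$ and the cutoffs $\beta_d+d/m$. If no tie occurs, every comparison in \eqref{eq:elig} is preserved. So if the output is also eligible, then $t$ is eligible under $P(C)$.

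Now fix $u$, the neighbors $v_x$, the vector $g$, the resampled coordinates, and their new values. All of these are independent of $t$ and of the nodes. Once they are fixed, the color of $\hat x$ is a function of $N_x$ alone. Let $C'$ be the color vector of a fresh, unconditioned draw of the nodes. By Lemma \ref{lem:hide}, the law of $C$ given any $t$ is within $\eps$ of the law of $C'$. Therefore
\[\Pr[t\text{ is eligible under }P(C)]\le\eps+\E_{C'}\sum_tw(t)\,\mathbf 1[t\text{ is eligible under }P(C')]\le\eps+\val(I).\qedhere\]
\end{proof}

Lemmas \ref{lem:decode}, \ref{lem:tie}, and \ref{lem:coarse} give $\val(\hat I)\le\val(I)+3\eps\le\rho+4\eps$. Finally, split the transactions of $\hat I$ as in Lemma \ref{lem:cal}. The resulting mempool has polynomial size. It has $\opt\le\rho+5\eps$ if the game has value at most $\eta$, and by Lemma \ref{lem:complete} it has $\opt\ge1-3\eps$ if the game has value at least $1-\eta$.
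\end{proof}

\section{Computing the Threshold}\label{sec:values}

We now compute $\rho$ for two families of systems, using explicit random profiles. The first part of Lemma \ref{lem:cal} holds for schedules of any length. So if a random profile makes each transaction eligible with probability at least $p$, then $\rho\ge p$.

\subsection{Monotone Priorities with Callbacks}

The rights of \cite{Dur26} can be written as follows. A template is a finite set of calls with a strict partial order $\succ$. It has a \emph{root} role for each call, and an \emph{outside} role for each set $S$ of calls, representing a transaction rooted elsewhere that references $S$. The rule is pairwise. Root role $c$ precedes root role $c'$ if $c\succ c'$, and it precedes outside role $S$ if $c\succ c'$ for some $c'\in S$. A shape has exactly one root role.

In \cite{Dur26}, references respect the deployment order, so the root role comes last in each shape. Callbacks and upgradeable proxies can reference contracts deployed later, and the root role may then appear anywhere.

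\begin{theorem}\label{thm:callback}
Fix finitely many such templates, at least one of which has calls $a\succ b$. The catalog of all shapes of length at most $k$ with the root role last has $\rho=1$. The catalog of all shapes of length at most $k$ with the root role anywhere has $\rho=1/k$.
\end{theorem}

\begin{proof}
Give the contracts disjoint intervals of time. Each contract opens its root roles one by one during its interval, in an order extending $\succ$, and opens all of its outside roles afterwards. A transaction is eligible if its root contract has the latest interval among the contracts it touches. Arranging the intervals in deployment order proves the first claim, which recovers the Existence property from \cite{Dur26}. Arranging them uniformly at random gives $\rho\ge1/k$ for the second catalog.

For the upper bound, take $k$ contracts with calls $a\succ b$, and $k$ transactions with equal fees. The $i$th transaction has root role $a$ at the $i$th contract, and outside role $\{b\}$ at all of the others. Each must precede every other, so a valid block holds only one.
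\end{proof}

\subsection{Full Rights}

Let $\Gamma_{k,L}$ have one template, whose roles are the \emph{levels} $0,\dots,L-1$ and whose rule requires levels to appear in nondecreasing order. All shapes of length at most $k$ are allowed. Recall that $W=W(k,L)$ is the largest number of vectors in $\{0,\dots,L-1\}^k$ with a common sum.

\begin{theorem}\label{thm:full}
For all $k,L\ge2$, with an absolute implied constant,
\[\max\Big\{\frac1{L^{k-1}},\ \frac{1-O(k^{-1/3})}{W}\Big\}\le\rho(\Gamma_{k,L})\le\frac1W.\]
If $k=2$ or $L=2$, then $\rho(\Gamma_{k,L})=1/W$.
\end{theorem}

The number $W$ is the width of the grid \cite{BTK51}, and it measures the worst conflict among just $k$ contracts. The theorem says that arbitrarily many overlapping contracts are asymptotically no worse. The case $L=2$ is Lubell's permutation argument \cite{Lub66} for the set-pair inequality of Bollob\'as \cite{Bol65}. Extensions of that inequality to tuples of sets, with multinomial weights, are studied in \cite{HF23,Yue24}.

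\begin{proof}
For the upper bound, take $k$ contracts and one transaction for each of $W$ level vectors with a common sum, with equal fees. Of any two such vectors, each is smaller in some coordinate. So a valid block holds only one transaction.

For the lower bounds, we may consider a transaction touching exactly $k$ contracts, since touching additional dummy contracts only makes eligibility harder. Let its levels be $v_1,\dots,v_k$ in deployment order.

If $L=2$, give the contracts independent uniform cutoffs in $[0,1]$. A transaction with $j$ levels equal to $1$ is eligible when those $j$ contracts have the earliest cutoffs. This has probability $1/\binom kj\ge1/W$.

\paragraph{The nested lottery.} Let $(q_\ell)$ be a distribution on levels. In deployment order, each contract independently draws a level from it, and all cutoffs of all later contracts are placed inside that phase. The transaction is eligible if its first $k-1$ contracts draw $v_1,\dots,v_{k-1}$. This has probability $\prod_{j<k}q_{v_j}$. The uniform distribution gives $L^{1-k}$, which equals $1/W$ when $k=2$.

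\paragraph{The linear lottery.} Put $a=L-1$ and $u_\ell=(2\ell-a)/a\in[-1,1]$. The average of $u_\ell^2$ over all levels is $V=(a+2)/(3a)>1/3$. For $s\in(-1,1)$, let
\[p_\ell(s)=\frac{1+su_\ell}{L},\qquad G_\ell(s)=\sum_{j\ge\ell}p_j(s).\]
The function $G_\ell$ is linear, with slope $g_\ell=\ell(L-\ell)/(aL)$. Each contract draws an independent uniform $\xi\in[0,1]$. Its open level at time $s$ is the number of $\ell\in\{1,\dots,a\}$ with $G_\ell(s)>\xi$. Cutoffs that do not occur in $(-1,1)$ are placed in order on the appropriate side of that interval. The open level at time $s$ then has law $p(s)$, and the $\ell$th cutoff has density $g_\ell$ on $(-1,1)$.

\begin{lemma}\label{lem:linear}
Let $\Phi=\sum_ju_{v_j}^2$. The linear lottery makes the transaction eligible with probability at least
\[\frac{a}{4L^k}\,(3kV-\Phi)\sqrt{\frac{2\pi}{\Phi+2}}.\]
\end{lemma}

\begin{proof}
Consider the event that the $i$th contract enters level $v_i$ at a time in $(-1,1)$ when the other $k-1$ contracts are at their required levels. Up to null sets, these $k$ events are disjoint and each implies eligibility. The same is true with ``leaves'' in place of ``enters.'' Averaging the two bounds, the probability is at least
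\[\sum_i\frac{g_{v_i}+g_{v_i+1}}2\int_{-1}^1\prod_{j\ne i}p_{v_j}(s)\,ds.\]
A direct calculation gives $(g_\ell+g_{\ell+1})/2=a(3V-u_\ell^2)/(4L)$. Pair $s$ with $-s$, and apply the AM--GM inequality followed by Bernoulli's inequality $1-s^2u^2\ge(1-s^2)^{u^2}$. This gives
\[\int_{-1}^1\prod_{j\ne i}(1+su_{v_j})\,ds\ge\int_{-1}^1\prod_{j\ne i}(1-s^2u_{v_j}^2)^{1/2}\,ds\ge\int_{-1}^1(1-s^2)^{\Phi/2}\,ds\ge\sqrt{\frac{2\pi}{\Phi+2}}.\]
The last step evaluates the beta integral and uses log-convexity of the gamma function. Summing over $i$ proves the lemma.
\end{proof}

Let $\sigma=a\sqrt V/2$ be the standard deviation of a uniform level, and put
\[p^*=\frac{\sigma\sqrt{2\pi k}}{L^k},\qquad\lambda=k^{-1/3}.\]
We may assume that $k$ is larger than an absolute constant. With probability $1-\lambda$, run the linear lottery. With probability $\lambda$, run the nested lottery with $q_\ell=e^{\lambda(u_\ell^2-V)}/(LZ)$, where $Z$ is the normalizing constant. Hoeffding's lemma gives $Z\le e^{\lambda^2/8}$. There are two cases.

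\medskip\noindent\textbf{Case 1:} $\Phi\le(1+\lambda)kV$. By Lemma \ref{lem:linear}, the linear lottery contributes at least
\[(1-\lambda)\,\frac{1-\lambda/2}{\sqrt{1+\lambda+2/(kV)}}\,p^*=(1-O(\lambda))\,p^*.\]

\noindent\textbf{Case 2:} $\Phi>(1+\lambda)kV$. Then $\Phi-kV>k\lambda/3$, and the nested lottery contributes at least
\[\lambda L^{1-k}\exp\big(k\lambda^2/3-k\lambda^2/8-1\big)\ge\lambda L^{1-k}\exp\big(k^{1/3}/5-1\big).\]
This exceeds $p^*$ for large $k$, since $\sigma\le L$.

\medskip
Hence $\rho\ge(1-O(\lambda))p^*$. It remains to compare $p^*$ with $1/W$. A uniform level lies within $\sqrt3\,\sigma$ of its mean, so the Berry--Esseen theorem applies uniformly in $L$. It shows that a sum of $k$ independent uniform levels lies within $\sigma k^{1/3}$ of its mean with probability at least $2k^{-1/6}/\sqrt{2\pi}-O(k^{-1/2})$. That range holds at most $2\sigma k^{1/3}+1$ integers, each of probability at most $W/L^k$. Since $\sigma\ge1/2$, we obtain $Wp^*\ge1-O(\lambda)$, as required.
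\end{proof}

Contracts that rank transactions by their bids can realize $\Gamma_{2,L}$ for every $L$. So under the hypotheses of Corollary \ref{cor:dich}, a system that gives full rights to such auctions admits no constant-factor approximation, even if each transaction touches only two contracts.

\section{Discussion}\label{sec:dis}

For the systems studied here, and given the hardness of Unique Games, sorting by priorities is as good as any efficient method of block building in the worst case. With Existence, one static order includes everything. Without it, a lottery over static orders comes arbitrarily close to the best possible ratio. This gives a complexity-theoretic form to the view of \cite{Dur26} that Existence is needed for tractability. It also measures what is lost without the axiom. Callbacks cost a factor of $k$, and full rights cost a factor that is exponential in $k$. For cancellation priority with $k=2$ or $k=3$, that factor is only $2$ or $3$.

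\paragraph{The Role of the Assumptions.} Deletion reduces arbitrary rules to calendars. Local Existence supplies the schedules that make our hard mempools almost fully includable. Reusable templates allow one conflict to be cloned, so the hardness result does not apply to a protocol that grants rights to a fixed number of contracts. Our bounds concern the worst case, and builders may do much better on real mempools. Eligibility also does not force inclusion, which is a separate question of censorship resistance.

\paragraph{Open Directions.} We do not know whether $\rho(\Gamma_{k,L})=1/W(k,L)$ for all $k$ and $L$. The proof of Theorem \ref{thm:lottery} shows that a table of constant size exists, but does not give a practical way to find it for a general catalog. Finally, we have treated roles and fees as independent of the execution order. It would be valuable to know what replaces the inclusion ratio when they are not.

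\end{document}
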